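# The Recurrent Transformer in Constant Depth: Why Recurrence Needs Recency

Claude

*Autonomous unpublished manuscript*

## Abstract

The Recurrent Transformer of Oncescu et al. (2026) feeds each layer's outputs back as its keys and values. Its computation graph on $N$ tokens has depth $\Theta(N)$. One motivation for the design is to escape $\mathsf{TC}^0$, the class of constant-depth threshold circuits that contains ordinary Transformers. We prove that the recurrence alone does not escape it. Every fixed Recurrent Transformer with analytic activations and rotary, bounded absolute or no positional encoding can be evaluated to any inverse-polynomial accuracy in non-uniform $\mathsf{TC}^0$. The weights are arbitrary, no stability is assumed, and feedback across layers is allowed.

For models with a recency bias such as ALiBi, we show that damping the short-range feedback again gives constant depth, at quasi-polynomial size. We also locate the boundary. If the bias weights distance $r$ by $(1+r)^{-\gamma}$, then every model with $\gamma<1$ has constant-depth circuits of quasi-polynomial size. For $\gamma\ge1$, or for any exponential decay, a single layer solves an $\mathsf{NC}^1$-complete problem.

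## 1 Introduction

A Transformer with a fixed number of layers can be simulated by threshold circuits of constant depth (Merrill and Sabharwal, 2023; Chiang, 2025). Unless $\mathsf{TC}^0=\mathsf{NC}^1$, it therefore cannot track the state of a general finite automaton. Recurrence is the natural remedy. In the **Recurrent Transformer** (RT) of Oncescu et al. (2026), a position stores keys and values only after its attention and MLP have run. One layer then contains a chain of $N$ nonlinear steps.

Oncescu et al. cite the $\mathsf{TC}^0$ bound as a reason to want this temporal depth. They show that an RT behaves like an RNN when attention concentrates on the previous token. They also argue that training is stable because long paths are damped. This leaves open whether the recurrence itself supplies the depth, and whether the depth survives the damping. We answer both questions for fixed models as the context grows.

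**(i) Representation.** Without a recency bias, the chain of $N$ steps collapses to constant depth for every choice of weights. This includes weights that amplify perturbations by a power of $N$.

**(ii) Stability.** With a recency bias, constant depth persists as long as the feedback between nearby positions has gain below one. The gain between distant positions is irrelevant.

**(iii) Recency.** With sufficiently fast decay and no damping, one layer simulates any finite automaton. Among power laws, the transition occurs exactly at $1/r$.

**Contributions.**

- In Section 3, we show that RTs without a recency bias are in $\mathsf{TC}^0$. This is the main result.
- In Section 4, we give constant-depth circuits of quasi-polynomial size for locally damped RTs.
- In Section 5, we prove the matching hardness result and obtain a dichotomy for exponential and power-law biases.

## 2 Architectural overview and notation

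### 2.1 The Recurrent Transformer layer

We fix a finite vocabulary, $L$ layers, a width $d$ and real weights. Only the sequence length $N$ grows. The embedding is any bounded function of the token and its position. The MLP is real analytic, which covers GELU, SiLU, SwiGLU and tanh. We use
$$\mathrm{RMS}(x)=x\big/\sqrt{\epsilon_0+\|x\|^2/d},\qquad \epsilon_0>0 .$$
Oncescu et al. omit $\epsilon_0$ in their presentation. We keep it, as implementations do and as Chiang (2025) does.

Given layer inputs $x_1,\dots,x_N$, each head forms
$$q_t=\Theta_t\,\mathrm{RMS}[Q\,\mathrm{RMS}(x_t)],\qquad k_t(u)=\Theta_t\,\mathrm{RMS}[K\,\mathrm{RMS}(u)],\qquad v(u)=V\,\mathrm{RMS}(u).$$
Here $\Theta_t$ is an orthogonal matrix, for example the identity or a rotary encoding (Su et al., 2021).

Position $t$ attends to the *persistent* pairs $(k_s(z_s),v(z_s))$ for $s<t$ and to its own *temporary* pair $(k_t(x_t),v(x_t))$. A pair $(k,v)$ at distance $r$ receives attention proportional to $w(r)e^{\langle q_t,k\rangle}$, where
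$$w(r)=e^{-\kappa r}(1+r)^{-\gamma},\qquad \kappa,\gamma\ge0 .$$
Each head has its own $(\kappa,\gamma)$. ALiBi (Press et al., 2022) has $\kappa>0$ and $\gamma=0$. Logarithmic biases (Chi et al., 2022) have $\kappa=0$. A head is **unbiased** if $\kappa=\gamma=0$.

The head outputs are combined linearly into $a_t$, and the layer output is
$$z_t=x_t+L^{-1/2}\Big(a_t+\mathrm{MLP}\big[\mathrm{RMS}(x_t+L^{-1/2}a_t)\big]\Big).$$
All queries, keys, values and activations are bounded independently of $N$.

### 2.2 Circuits and accuracy

$\mathsf{TC}^0$ denotes threshold circuits of constant depth and size $N^{O(1)}$. Quasi-polynomial size means $2^{(\log N)^{O(1)}}$. All circuit classes are non-uniform, which lets the weights be arbitrary reals.

We approximate the exact real-valued network to error $N^{-A}$, for any constant $A$. This decides every language that the network recognizes with inverse-polynomial margin. Sensitivity arguments (Hahn, 2020) do not apply at this accuracy, since a single token can change the answer. For example, ordinary Transformers recognize parity with such a margin (Chiang and Cholak, 2022).

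### 2.3 Closest Related Work

Chiang (2025) proves the corresponding approximation theorem for feedforward Transformers, with uniform circuits and higher accuracy. That proof simulates a computation graph of constant depth, so it does not apply to an RT.

For general nonlinear recurrences, Merrill et al. (2026) show that logarithmic space suffices at logarithmic precision and that this is tight. Parallel Newton methods (Lim et al., 2024) reach polylogarithmic depth when the dynamics forget perturbations (Gonzalez et al., 2025). We know of no earlier constant-depth simulation of recurrent attention.

## 3 Representational Perspective

**Theorem 1.** *Fix an RT whose heads are all unbiased, and a constant $A$. There are threshold circuits of constant depth and size $N^{O(1)}$ that, given $N$ tokens, compute every layer output at every position to within $N^{-A}$.*

*The same holds with cross-layer feedback, where each persistent pair is computed from a fixed linear combination of all the layer outputs at its position.*

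Such a model therefore cannot solve the word problem of $S_5$ with inverse-polynomial margin unless $\mathsf{TC}^0=\mathsf{NC}^1$ (Barrington, 1989). Polynomial padding does not help.

### 3.1 Attention as a running average

Expanding the exponential turns the key–value cache into a vector of $(\log N)^{O(1)}$ averaged features. This vector obeys
$$\mu_t=\Big(1-\frac1t\Big)\mu_{t-1}+\frac1t f_t(\mu_{t-1}),\tag{1}$$
where the nonlinear map $f_t$ depends on token $t$. Call the positions from $2^a$ to $2^{a+1}$ an *epoch*. Each epoch can move the state by a constant and multiply errors by a constant.

Two standard approaches fall short. Composing polynomial approximations over $\log N$ epochs makes the degree too large. Guessing the state at checkpoints costs polylogarithmically many bits, whereas polynomial size allows only $O(\log N)$ guessed bits in total.

### 3.2 How the recurrence collapses

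**Short windows.** We expand the recurrence over the dyadic tiles that Oncescu et al. use for training. Terms involving many small tiles are negligible, and only $N^{O(1)}$ terms remain.

**Long windows.** Averaging dilutes the past, and high-degree features are small. Consequently, a long window contracts all but a constant number of directions. Near a coarse trajectory, we solve the contracting directions by a series and the remaining ones exactly, by Chinese remaindering.

**Finding the coarse trajectory.** For a given input, the states reachable after $O(g)$ epochs lie within $2^{-g}$ of only $2^{O(g)}$ points. Naming one of these points takes few enough bits, but the points depend on the input. We construct them together with the window evaluators, in an induction with a constant number of rounds.

Appendix A contains the proof.

## 4 Training Stability and Depth

Oncescu et al. analyze a linear layer whose feedback has gain below one. We use a nonlinear version of that condition and impose it only at short range.

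Fix a layer and a window $W=\{S,\dots,\lfloor(1+\eta)S\rfloor\}$. Hold the outputs before $W$ at their true values. The outputs in $W$ then solve
$$z=x+\mathcal R(z),$$
where $\mathcal R(z)$ is the residual branch with the persistent pairs in $W$ computed from $z$. We use the norm $\max_{t\in W}\|z_t\|$. Let $r_0$ be the supremum of $\|\mathcal R\|$ over all inputs, windows and arguments.

The layer is **locally damped** if there are constants $\eta>0$ and $\alpha<1$ such that, for every input and every such window, $\mathcal R$ is $\alpha$-Lipschitz on $\{\|z-x\|\le r_0\}$.

**Theorem 2.** *Fix an RT whose layers are locally damped, and a constant $A$. Its outputs can be computed to within $N^{-A}$ by threshold circuits of constant depth and quasi-polynomial size.*

*A layer whose heads all have $\kappa=0$ and $\gamma<1$ is locally damped for every choice of weights.*

The theorem covers, for example, stacks that mix damped ALiBi layers with unrestricted unbiased layers. Appendix B contains the proof.

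## 5 Representing Automata with a Recency Bias

**Theorem 3.** *Suppose $\kappa>0$ or $\gamma\ge1$. For every finite automaton there is a one-layer, one-head RT with this bias and the following property.*

*Given a word of length $k$, encode letter $i$ as $\ell$ copies of a token that records the letter, the parity of $i$, and whether $i=1$. Then the last output contains the one-hot encoding of the final state, up to error $1/10$. One can take $\ell=O(1)$ if $\kappa>0$ or $\gamma>1$, and $\ell=2k^2$ otherwise.*

Each position recovers the previous state by a weighted majority vote, which recent positions win. Appendix C contains the proof. Together with Theorem 2 and Barrington's theorem, this gives a dichotomy.

**Corollary 4.** *Assume that $\mathsf{NC}^1$ does not have constant-depth threshold circuits of quasi-polynomial size. Then some fixed RT with bias $(\kappa,\gamma)$ solves an $\mathsf{NC}^1$-hard problem with inverse-polynomial margin if and only if $\kappa>0$ or $\gamma\ge1$.*

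## 6 Related Work

**Recurrence and state tracking.** Fan et al. (2020) introduced feedback through the attention memory, and Mozer et al. (2026) argue that state tracking calls for recurrence. Merrill et al. (2024) place diagonal linear state-space models in $\mathsf{TC}^0$. Their argument uses linearity and commutativity, and the maps in (1) have neither property.

**Constant-depth computation.** Guessing checkpoints goes back to Nepomnjaščiĭ (1970). Our use of Chinese remaindering follows Allender et al. (2009). Jeřábek (2012) solves equations in $\mathsf{TC}^0$ by power series. The shifted grids in Lemma A.6 follow Chan (1998).

**Analytic tools.** Polynomial features for bounded attention appear in Alman and Song (2023). The covering and volume bounds in Lemma A.2 are standard arguments from the theory of finite-dimensional attractors (Mallet-Paret, 1976; Temam, 1988). Our contribution there is to construct the covers, and use them, in constant depth. The continuation step in Appendix B is the interpolation idea described by Barvinok (2016).

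## 7 Discussion and Conclusion

A fixed Recurrent Transformer can go beyond constant depth only through undamped feedback between nearby positions. This is the mechanism of a classical RNN. Oncescu et al. train with ALiBi, and our results show that this choice matters: replacing ALiBi by rotary encodings returns the model to $\mathsf{TC}^0$.

The results are asymptotic. The size exponents depend on the width and weights and can be enormous, so the circuits are not practical algorithms. They are compatible with the gains reported at length 512, and we do not claim that those trained models are locally damped. The proofs do not cover ReLU activations, logits that grow with $N$, or exponentially small margins. Whether Theorem 2 holds with polynomial size remains open.

## Appendix A: Simulating the Recurrent Transformer in $\mathsf{TC}^0$

### A.1 Conventions and the general statement

By causality we may take $N=2^n$, and we assume that $n$ is large. Logarithms are base two. Constants never depend on $N$ or on the input, and $C$ may change from line to line. *Dyadic* numbers have $O(n)$ bits.

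A computation is **fast** if it has threshold circuits of constant depth and size $2^{O(n)}$. We use three facts.

- Every function of $O(n)$ bits is fast, by table lookup.
- Iterated addition, iterated multiplication, division with remainder and sorting are fast on $2^{O(n)}$ integers of $2^{O(n)}$ bits (Chandra et al., 1984; Hesse et al., 2002).
- A constant number of fast stages, each run in $2^{O(n)}$ parallel copies, is fast.

A real quantity depending on the input is **available** if, for every constant $A$, a fast circuit computes it to within $2^{-An}$. An input-dependent map is available if its value at a given dyadic point of any fixed ball is available.

Norms are Euclidean. A map $F$ is **$B$-smooth** if its derivative tensors satisfy $\|\partial^jF\|\le j!\,B^j$ everywhere, for $1\le j\le n^2$. We round $B$ up to a power of two.

**Theorem A.1.** *Let $d$ be a constant positive integer and let $D\le n^{O(1)}$. Let $f_1,\dots,f_N:\mathbb R^D\to\mathbb R^D$ be available maps whose coordinates satisfy*
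$$\Big|\frac{d^j}{d\lambda^j}f_{t,i}(\mu+\lambda u)\Big|\le C^{j+1}(j!)^2\,2^{-i^{1/d}}\tag{2}$$
*for all $j\ge0$, all $\mu$ and all unit vectors $u$. Then the states of (1), started at $\mu_0=0$, are available.*

### A.2 Proof of Theorem 1 from Theorem A.1

**Features.** For $\beta\in\mathbb N^d$, put $\phi_\beta(k,v)=k^\beta(1,v)/\sqrt{\beta!}$. Then
$$e^{\langle q,k\rangle}(1,v)=\sum_\beta \frac{q^\beta}{\sqrt{\beta!}}\,\phi_\beta(k,v).$$
On bounded arguments, the terms with $|\beta|>n$ contribute $2^{-\omega(n)}$.

Let $\mu^*_t$ be the average, over $s\le t$, of the features of the persistent pairs at position $s$. We include all heads of all layers and all $|\beta|\le n$, and we order the coordinates by $|\beta|$.

**The maps.** Call a function *Gevrey* if its derivatives of order $j$ are at most $C^{j+1}(j!)^2$. Analytic functions are Gevrey on compact sets, and Gevrey cutoff functions exist. In fixed dimension, products and compositions of Gevrey functions are Gevrey, with constants depending only on the original constants (Rodino, 1993).

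Choose compactly supported Gevrey functions $\chi$ and $\iota$. Let $\chi(y)=y$ on an interval containing all feature values. Let $\iota(y)=1/y$ near an interval $[e^{-C},e^C]$ containing all exponentiated logits.

Given $\mu$, run the $L$ layers at position $t$, letting each head output $\iota(l)\,o$, where
$$(l,o)=\frac{t-1}{t}\sum_{|\beta|\le n}\frac{q^\beta}{\sqrt{\beta!}}\,\chi(\mu_\beta)+\frac1t\,e^{\langle q,k^{\rm temp}\rangle}(1,v^{\rm temp}).\tag{3}$$
Here $\chi$ acts coordinatewise on that head's part of $\mu$. Let $f_t(\mu)$ be the features of the resulting persistent pairs. All intermediate values are bounded for every $\mu$. The map $f_t$ is available, since it consists of a constant number of stages of table lookups and sums.

**Derivative bounds.** Restrict to a line $\mu+\lambda u$. Since $\sum_\beta r^{|\beta|}/\sqrt{\beta!}<\infty$ for every $r$, the sum in (3) is Gevrey in $(\lambda,q)$, uniformly in $n,t,\mu,u$. By composition, the persistent pairs are uniformly Gevrey in $\lambda$.

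The polynomial $\phi_\beta$ is at most $C^{|\beta|+1}/\sqrt{\beta!}$ on a fixed complex neighborhood of their range. This bound decays faster than any exponential in $|\beta|$. Only $O((b+1)^d)$ coordinates have degree at most $b$, so (2) follows.

**Error.** At $\mu=\mu^*_{t-1}$, the cutoffs are inactive, and the construction reproduces position $t$ up to $2^{-\omega(n)}$. Step $t$ of (1) is $(1+C/t)$-Lipschitz, so errors grow by at most $N^{O(1)}$ overall. Hence $\|\mu_t-\mu^*_t\|=2^{-\omega(n)}$. Once the states are available, one more evaluation of (3) at each position gives all outputs.

The argument does not depend on which layer outputs the persistent pairs are computed from. It therefore covers cross-layer feedback. ∎

### A.3 Window maps

We now prove Theorem A.1. Pad with zero coordinates so that $D\ge n^3$ is a power of two. By (2) and polarization, $f_t$ is bounded and $C$-Lipschitz, and both $f_t$ and $f_t-\mathrm{id}$ are $D$-smooth.

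A *ball* will mean a fixed ball about the origin that contains the ranges of all the $f_t$. Every ball is invariant under (1).

For $1\le S\le T\le N$, let $F_{S,T}$ be the map $\mu_S\mapsto\mu_T$. Put $H_{a,b}=F_{2^a,2^b}$.

**Lemma A.2.** *There are constants $C$ and $R$ with the following properties.*

*(a) $F_{S,T}$ is $(T/S)^C$-Lipschitz and $D^2(T/S)^C$-smooth.*

*(b) $F_{S,T}(\mu)=(S/T)\mu+G(\mu)$. For every $g\ge1$, an input-independent set of $2^{O(g^{d+1})}$ points comes within $2^{-g}$ of every value of $G$.*

*(c) $H_{a,b}$ maps a set of diameter $\rho$ into a union of $C^{b-a}$ sets of diameter at most $0.7^{b-a}\rho$.*

*(d) Every $R\times R$ minor of $\partial H_{a,b}$ is at most $0.7^{R(b-a)}$ in absolute value.*

*Proof.* (a) Put $M_F(r)=\sum_{j=1}^{n^2}\sup\|\partial^jF\|\,r^j/j!$. Faà di Bruno's formula gives $M_{F\circ G}\le M_F\circ M_G$. For $r\le D^{-2}$, step $t$ has $M(r)\le(1+C/t)r$. Thus $M_{F_{S,T}}(r)\le(T/S)^Cr$ whenever the right side is at most $D^{-2}$. Both claims follow.

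(b) Unrolling (1) gives
$$G=\frac1T\sum_{t=S+1}^Tf_t\circ F_{S,t-1}.$$
So $|G_i|\le C2^{-i^{1/d}}$. It suffices to specify the first $O(g^d)$ coordinates to $O(g)$ bits each.

(c) For one epoch, the same formula and (a) show that $G_i$ is $C2^{-i^{1/d}}$-Lipschitz. Choose a constant $r$ such that the coordinates of $G$ beyond $r$ form a $0.1$-Lipschitz map. Since $S/T=1/2$, the epoch map is the sum of a $0.6$-Lipschitz map and a $C$-Lipschitz map into $\mathbb R^r$.

Split the given set into a constant number of parts on which the second map varies by at most $0.1\rho$. Each part has an image of diameter at most $0.7\rho$. Now iterate.

(d) By the same decomposition, the Jacobian of one epoch has at most $r$ singular values above $0.6$. Its $R$-th exterior power therefore has norm at most $C^r0.6^{R-r}$. This is at most $0.7^R$ for a large constant $R$. These norms are submultiplicative, and they bound the minors. ∎

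### A.4 Four circuit tools

**Lemma A.3 (Taylor coefficients).** *Let $F$ be $B$-smooth, with $D\le B\le2^{O(n)}$, and available within distance $1/B$ of a given dyadic point $c$. Then its Taylor coefficients at $c$ of order $j=O(n/\log B)$ are available.*

*Proof.* Put $h=B^{-5}$ and $\Delta=5j+\lceil(An+1)/\log B\rceil$. Let $P$ be the degree-$\Delta$ Taylor polynomial of one coordinate of $u\mapsto F(c+hu)$.

There are at most $(D+1)^\Delta=2^{O(n)}$ points $\beta\in\mathbb N^D$ with $|\beta|\le\Delta$. At each of them the Taylor remainder is at most $(Bh\Delta)^{\Delta+1}\le B^{-3\Delta}$. Evaluating $F$ therefore gives $P(\beta)$ to within $2B^{-3\Delta}$. Newton's interpolation formula reads
$$P(u)=\sum_{|\alpha|\le\Delta}\binom u\alpha\sum_{\beta\le\alpha}(-1)^{|\alpha-\beta|}\binom\alpha\beta P(\beta).$$
The coefficients of $\binom u\alpha$ are at most $1$ in absolute value. So we recover those of $P$ to within $(2D+2)^\Delta\cdot2B^{-3\Delta}\le2B^{-\Delta}$. Dividing by $h^j$ leaves error at most $2^{-An}$. ∎

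**Lemma A.4 (sparse expansion).** *Consider a finite system*
$$u_v=\sum_\pi c_{v,\pi}\,u_{\pi_1}\cdots u_{\pi_{|\pi|}},$$
*where $\pi$ ranges over finitely many tuples of variables preceding $v$, including the empty tuple. Suppose that $|c_{v,\pi}|\le\bar c_{v,\pi}$ and that $\sum_\pi\bar c_{v,\pi}^{\,3/4}\le1/2$ for every $v$.*

*Then, for $0<\varepsilon<1$, each $u_v$ is within $\varepsilon$ of a sum of at most $\varepsilon^{-3}$ products of at most $3\log(1/\varepsilon)$ coefficients. The list of products depends only on $\bar c$ and $\varepsilon$, and it uses only coefficients with $\bar c\ge\varepsilon^4$.*

*Proof.* Repeated substitution writes $u_v$ as a sum over trees, with one coefficient at each node. Let $\bar c(\tau)$ be the product of the bounds on a tree $\tau$. Induction on $v$ gives $\sum_\tau\bar c(\tau)^{3/4}\le1$.

Keep the trees with $\bar c(\tau)\ge\varepsilon^4$. There are at most $\varepsilon^{-3}$ of them. Each has at most $3\log(1/\varepsilon)$ nodes, because every node contributes a factor of at most $1/2$ to $\bar c(\tau)^{3/4}$. The other trees contribute at most $\varepsilon\sum_\tau\bar c(\tau)^{3/4}\le\varepsilon$. ∎

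In our applications $\bar c$ is input-independent, so the list can be wired into the circuit.

**Lemma A.5 (few unknowns).** *Let $y_i=P_i(y_1,\dots,y_{i-1})$ for $i\le r\le n^{1/3}$. Suppose each $P_i$ is given as a sum of $2^{O(n)}$ products of $O(n)$ affine forms with dyadic coefficients. Then computing all the $y_i$ exactly is fast.*

*Proof.* By induction, $2^{n^{3i}}y_i$ is an integer of absolute value at most $2^{2n^{3i}}$. It is determined by its residues modulo the first $3n^{3r}$ odd primes, each of which has $O(r\log n)$ bits.

For each prime, test all $2^{O(r^2\log n)}\le2^{O(n)}$ residue vectors for $(y_1,\dots,y_r)$ in parallel. Exactly one satisfies the equations. Chinese remaindering recovers the integers. ∎

**Lemma A.6 (thinning).** *Let $\rho\ge2^{-O(n)}$ be dyadic. Suppose a given list of $2^{O(n)}$ dyadic points lies in a union of $M$ unknown sets of diameter at most $\rho$. Then a fast circuit outputs at most $4DM$ points that come within $D^2\rho$ of every listed point.*

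*Proof.* For $0\le s<4D$, take the cubic grid with walls at $\rho(s+4D\mathbb Z)$ in every coordinate. Call a point *deep* in a grid if it is farther than $\rho$ from every wall. Each coordinate rules out at most three values of $s$, so every point is deep in some grid.

In a given grid, deep points of the same set share a cell. Output the centers of the cells that contain a deep listed point, and remove duplicates by sorting. There are at most $M$ centers per grid, and each cell has radius $2D^{3/2}\rho\le D^2\rho$. ∎

### A.5 Short windows

**Lemma A.7.** *$F_{S,T}$ is available when $T\le(1+D^{-4})S$.*

*Proof.* Write (1) as $\mu_t-\mu_{t-1}=\tilde f_t(\mu_{t-1})/t$, with $\tilde f_t=f_t-\mathrm{id}$. Replace each $\tilde f_t$ by its degree-$n$ Taylor polynomial at $\mu_S$. Both trajectories stay within $O(D^{-4})$ of $\mu_S$, where the remainder is $2^{-\omega(n)}$. By Lemma A.2(a), the endpoint changes by $2^{-\omega(n)}$.

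**Tile variables.** Pad the window with zero increments until its length $M<2(T-S)$ is a power of two, and consider its dyadic blocks. Let $\mathcal J(t)$ be the binary decomposition of $\{S+1,\dots,t-1\}$ into such blocks. It contains at most one block of each length. The positions $t$ with $J\in\mathcal J(t)$ form the right sibling of $J$.

For each block $I$, put
$$u_I=\frac{D^3M}{|I|}\sum_{t\in I}(\mu_t-\mu_{t-1}).$$
These vectors satisfy
$$u_I=\frac{D^3M}{|I|}\sum_{t\in I}\frac1t\,\tilde f_t\Big(\mu_S+\sum_{J\in\mathcal J(t)}\frac{|J|}{D^3M}\,u_J\Big).$$
Ordering the blocks by right endpoint makes this a system of the form in Lemma A.4.

**Coefficient bounds.** Consider an ordered monomial $u_{J_1,i_1}\cdots u_{J_j,i_j}$ in one coordinate of this equation. It receives contributions from the positions in
$$E=\{t\in I:\ J_1,\dots,J_j\in\mathcal J(t)\}.$$
We have $M/t\le2D^{-4}$, and Taylor coefficients of order $j$ are at most $CD^j$. So the coefficient of the monomial is bounded by
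$$\bar c=\frac CD\,\frac{|E|}{|I|}\prod_{a=1}^j\frac{|J_a|}{D^2M}.$$

If $E$ is nonempty, it is the smallest of $I$ and the right siblings of the $J_a$. Therefore $|I|/|E|\le\prod_aM/|J_a|$, and
$$\bar c^{\,3/4}\le\Big(\frac CD\Big)^{3/4}\frac{|E|}{|I|}\prod_{a=1}^jD^{-3/2}\Big(\frac{|J_a|}M\Big)^{1/2}.$$
Summing with the factor $|E|/|I|$ amounts to averaging over $t\in I$ and summing over tuples drawn from $\mathcal J(t)$. Since $\sum_{J\in\mathcal J(t)}(|J|/M)^{1/2}<3$ and there are $D$ coordinates, we obtain
$$\sum\bar c^{\,3/4}\le(C/D)^{3/4}\sum_{j\ge0}(3D^{-1/2})^j\le\tfrac12 .$$

Apply Lemma A.4 with $\varepsilon=2^{-An}$. The coefficients it uses have $j=O(n/\log D)$, so they are available by Lemma A.3. Taking $I$ to be the whole window gives $\mu_T$. ∎

### A.6 Refining a coarse trajectory

In this subsection, $R$ is a constant and
$$1\le k=O(n^{1/5}),\qquad B^k\le2^{O(n)},\qquad 1/B\le\theta\le D^{-2}.$$
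The maps $F_1,\dots,F_k$ are $B$-smooth, and all $R\times R$ minors of their Jacobians are at most $\theta^R$ in absolute value. We are given dyadic *centers* $c_0,\dots,c_k$, and $F_i$ is available within distance $1/B$ of $c_{i-1}$.

An orbit $\nu_i=F_i(\nu_{i-1})$ **follows** the centers if $\|\nu_i-c_i\|\le B^{-9}$ for all $i$.

**Lemma A.8.** *Let $2^{-O(n)}\le\varepsilon\le1$.*

*(a) A fast circuit computes the orbit of $c_0$ to within $\varepsilon$, provided that this orbit follows the centers.*

*(b) If $\varepsilon^{-k}\le2^{O(n)}$, a fast circuit lists $2^{O(n)}$ points that come within $(4D\theta)^k+\varepsilon$ of the endpoint of every orbit that follows the centers.*

*Proof.* We may assume that some orbit follows the centers. Put $h=B^{-4}$ and $\varepsilon_1=\varepsilon B^{-k-8}$.

**Local coordinates.** Let $G_i(u)=(F_i(c_{i-1}+hu)-c_i)/h$. This map is $B$-Lipschitz, and its Taylor tensor of order $j\ge2$ has norm at most $B^jh^{j-1}\le B^{-j}$. On the unit ball, $G_i$ is therefore within $\varepsilon_1$ of
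$$e_i+J_iu+\Psi_i(u),$$
where $\Psi_i$ collects the Taylor terms of orders $2$ through $O(n/\log B)$. All these coefficients are available by Lemma A.3.

For an orbit that follows the centers, put $u_i=(\nu_i-c_i)/h$. Then $u_i=G_i(u_{i-1})$ and $\|u_i\|\le B^{-5}$. In particular, $\|e_i\|\le2B^{-4}$.

**Removing the expanding directions.** Approximate $J_i$ closely enough that the $R\times R$ minors of the approximation are at most $(2\theta)^R$. Run Gaussian elimination with complete pivoting until every remaining entry is at most $2\theta$. The product of the first $R$ pivots is a minor up to sign, so this takes fewer than $R$ steps and is fast.

After rounding, we have
$$J_i=X_iY_i+E_i,$$
with dyadic $X_i\in\mathbb R^{D\times R}$ and $Y_i\in\mathbb R^{R\times D}$. The entries of $X_i$, $Y_i$ and $E_i$ are bounded by $1$, $2^{R+1}B$ and $3\theta$ respectively. Thus $\|X_i\|\le B$ and $\|Y_i\|\le B^2$.

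**The controlled system.** For controls $y_i\in\mathbb R^R$ with $\|y_i\|\le B^{-2}$, define
$$\hat u_0=0,\qquad \hat u_i=(e_i+X_iy_i)+E_i\hat u_{i-1}+\Psi_i(\hat u_{i-1}).$$
Each constant term is at most $1/B$. Lemma A.4 applies, because
$$B^{-3/4}+D(3\theta)^{3/4}+\sum_{j\ge2}(DB^{-3/4})^j\le\tfrac12 .$$
After rounding the coefficients, we obtain polynomial maps $U_i(y_1,\dots,y_i)$ in the form required by Lemma A.5. They satisfy $\|U_i-\hat u_i\|\le\varepsilon_1$ for all admissible controls. Write $\xi_i=\|\hat u_i-u_i\|$.

**Part (a).** Here $u_0=0$. Use Lemma A.5 to solve
$$y_i=Y_iU_{i-1}(y_1,\dots,y_{i-1}),\qquad i=1,\dots,k,$$
which has $Rk\le n^{1/3}$ unknowns. We claim that every $y_i$ is admissible and that $\xi_i\le4B^{i+2}\varepsilon_1\le\varepsilon B^{-5}$.

Suppose this holds before step $i$. Then $\|y_i\|\le B^2\cdot3B^{-5}\le B^{-2}$. Also $\|y_i-Y_i\hat u_{i-1}\|\le B^2\varepsilon_1$, so $\|\hat u_i-G_i(\hat u_{i-1})\|\le2B^3\varepsilon_1$. Hence
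$$\xi_i\le B\xi_{i-1}+2B^3\varepsilon_1 .$$
Unrolling this from $\xi_0=0$ proves the claim. Output $c_i+hU_i(y)$.

**Part (b).** Take a grid of $(B/\varepsilon)^{O(k)}\le2^{O(n)}$ admissible controls, fine enough for the following. For every orbit that follows the centers, some grid point has $\|y_i-Y_iu_{i-1}\|\le\varepsilon B^{-3}$ for all $i$.

On the unit ball, $E_i+\Psi_i$ has Lipschitz constant at most $3D\theta+\sum_{j\ge2}jB^{-j}\le4D\theta\le1/2$. For that grid point,
$$\xi_0\le B^{-5},\qquad \xi_i\le4D\theta\,\xi_{i-1}+2\varepsilon B^{-2}.$$
By induction $\hat u_i$ stays in the unit ball, and $\xi_k\le(4D\theta)^k+4\varepsilon B^{-2}$. Output $c_k+hU_k(y)$ for every grid point. ∎

**Corollary A.9.** *Suppose we are given $2^{O(n)}$ center sequences with a common $c_0$, and the orbit of $c_0$ follows at least one of them. Then that orbit is available.*

*Proof.* Run part (a) on every sequence, with $\varepsilon\le B^{-9}$. Reject candidates that lie farther than $1/B$ from their centers. Evaluate the maps to within $\varepsilon$, and accept a candidate $\tilde\nu$ if every computed defect $\|F_i(\tilde\nu_{i-1})-\tilde\nu_i\|$ is at most $3B\varepsilon$.

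A sequence that the orbit follows yields an accepted candidate. Every accepted candidate has error $O(B^k\varepsilon)$. Output the first one. ∎

### A.7 Proof of Theorem A.1

Put $\delta=1/(2d+3)$, so that $\delta\le1/5$.

**Windows of $n^\delta$ epochs.** Suppose $F_{S,T}$ is available whenever $\log(T/S)\le\tau$. We extend this to $\log(T/S)\le\min(n^\delta\tau,n^\delta)$.

Starting at $S'=S$, repeatedly advance to $\lfloor2^\tau S'\rfloor$ and then take one more step, stopping at $T$. This splits the window into $k=O(n^\delta)$ available maps $F_i$. They are $B_0$-smooth with $B_0=2^{O(n^\delta)}$.

Put $\Lambda=B_0D^2$, and replace $F_i$ by $\nu\mapsto\Lambda^{-i}F_i(\Lambda^{i-1}\nu)$. The rescaled maps meet the hypotheses of Section A.6 with
$$R=1,\qquad\theta=D^{-2},\qquad B=B_0\Lambda^k=2^{O(n^{2\delta})}.$$
Given the initial state, Lemma A.2(b) specifies each intermediate state to within $B^{-9}$ using $O(n^{2\delta(d+1)})$ bits. All $k$ states together need $O(n)$ bits. Corollary A.9, applied to the rescaled guesses, evaluates the window.

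Starting from Lemma A.7, a constant number of these rounds reaches $\log(T/S)\le n^\delta$.

**The induction statements.** For $p\in\{\delta,2\delta,\dots,1\}$, consider the following statements.

- $\mathrm{Eval}(p)$: $H_{a,b}$ is available whenever $b-a=O(n^p)$.
- $\mathrm{Net}(p)$: for every ball $\mathcal K$ and integer $g=\Theta(n^p)$, there is a *burn-in* $m=O(g)$ with this property. For every $b\ge m$, a fast circuit lists $2^{O(g)}$ points that come within $2^{-g}$ of every point of $H_{b-m,b}(\mathcal K)$.
- $\mathrm{List}(p)$: the same as $\mathrm{Net}(p)$, but with $2^{O(n)}$ points.

$\mathrm{Eval}(\delta)$ follows by composing a constant number of the windows above. $\mathrm{List}(\delta)$ follows from Lemma A.2(b), because the initial state is multiplied by $2^{-m}$.

**$\mathrm{Eval}(p)$ and $\mathrm{List}(p)$ imply $\mathrm{Net}(p)$.** Let $\mathcal K'$ be $\mathcal K$ with its radius increased by one, and put $\rho=2^{-g}/(4D^2)$. By Lemma A.2(c), there is $m_1=O(g)$ such that $H_{b-m_1,b}(\mathcal K')$ lies in $2^{O(g)}$ sets of diameter $\rho/2$. This map is $2^{O(g)}$-Lipschitz.

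Apply $\mathrm{List}(p)$ at epoch $b-m_1$, with accuracy $\rho$ divided by this Lipschitz bound. Let $m_2$ be its burn-in. Discard the points outside $\mathcal K'$, and apply $H_{b-m_1,b}$ to the rest with error $\rho/4$.

The resulting list lies in $2^{O(g)}$ sets of diameter $\rho$. It comes within $2\rho$ of every point of $H_{b-m_1-m_2,b}(\mathcal K)$. Lemma A.6 now gives the required net.

**$\mathrm{Eval}(p)$ and $\mathrm{Net}(p)$ imply $\mathrm{Eval}(p+\delta)$, if $p+\delta\le1$.** Put $g=\lceil n^p\rceil$. By Lemma A.2(a,d), windows of $g$ epochs meet the hypotheses of Section A.6 with $B=2^{\Theta(g)}$ and $\theta=0.7^g$. Take nets of accuracy $B^{-9}/2$ and burn-in $m=O(g)$. Discard net points farther than $1$ from $\mathcal K$.

Intervals shorter than $m+g$ epochs are covered by $\mathrm{Eval}(p)$. Split any other interval of $O(n^{p+\delta})$ epochs into an initial piece of length between $m$ and $m+g$, followed by $k=O(n^\delta)$ pieces of length $g$.

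Since $\mathcal K$ is invariant, an orbit starting in $\mathcal K$ is within $B^{-9}/2$ of a net point at every cut. The number of sequences of net points is
$$2^{O(gk)}\le2^{O(n)} .$$
Evaluate the initial piece using $\mathrm{Eval}(p)$, and take the result as $c_0$. With sufficient accuracy, the orbit of $c_0$ follows one of these sequences, with its first point replaced by $c_0$. Corollary A.9 completes the evaluation.

**$\mathrm{Eval}(p)$ and $\mathrm{Net}(p)$ imply $\mathrm{List}(p+\delta)$, if $p+2\delta\le1$.** Keep the same $g,B,\theta,m$. Given $g'=\Theta(n^{p+\delta})$, put $\varepsilon=2^{-g'-1}$, and choose $k=O(n^\delta)$ with $(4D\theta)^k\le\varepsilon$. Then
$$\varepsilon^{-k}=2^{O(n^{p+2\delta})}\le2^{O(n)}.$$
Apply Lemma A.8(b) to every sequence of net points at epochs $b-kg,\dots,b-g,b$, and take the union of the lists. It has accuracy $2^{-g'}$ and burn-in $m+kg=O(g')$.

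**Conclusion.** After fewer than $1/\delta$ rounds we reach $\mathrm{Eval}(1)$. Each round uses the preceding circuits in a constant number of stages, with $2^{O(n)}$ parallel copies and accuracy $2^{-O(n)}$. The final circuit is therefore fast.

With $b=\lfloor\log t\rfloor$, we have $\mu_t=F_{2^b,t}\big(H_{0,b}(f_1(0))\big)$. These maps are available and $2^{O(n)}$-Lipschitz, so $\mu_t$ is available. ∎

## Appendix B: Proof of Theorem 2

Divide each head's numerator and denominator at position $t$ by $Z_t=\sum_{r=0}^{t-1}w(r)$. The denominators are then bounded above and below by positive constants.

**Slow decay implies damping.** The map $\mathrm{RMS}$ is globally Lipschitz. So the Lipschitz constant of $\mathcal R$ is at most a constant times
$$\max_t\sum_{\text{heads}}\ \sum_{1\le r\le\eta t}w(r)/Z_t .$$
A head with $\kappa=0$ and $\gamma<1$ contributes at most $\eta^{1-\gamma}/(1-\gamma)$. Choosing $\eta$ small proves the second claim.

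For the first claim, we proceed one layer at a time. We may assume that the layer inputs are known to any inverse-polynomial accuracy. Split the positions into $O(n)$ windows of the form in Section 4.

**Solving one window.** The *data* of a window are its inputs $x_t$ and the contributions of earlier windows to its normalized numerators and denominators. We measure data in the maximum norm. Consider
$$\zeta=\lambda\,\mathcal R(x+\zeta),\qquad0\le\lambda\le1 .$$
The desired output is $x+\zeta(1)$.

A complex perturbation of $\zeta$ and the data of size $\rho$ changes each denominator by $O(\rho)$. So $\mathcal R$ is holomorphic and bounded on a complex neighborhood of constant width around the true data and the real ball $\|\zeta\|\le r_0$. Cauchy's estimates bound its first two derivatives there, after halving the width.

Now perturb the real data by $\xi$, below a small constant. The right side remains a self-map of a slightly larger real ball, with Lipschitz constant at most $(1+\alpha)/2$. Its fixed point $\zeta(\lambda)$ moves by $O(\xi)$.

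The operator $I-\lambda\,\partial\mathcal R$ has a uniformly bounded inverse at these fixed points. The holomorphic implicit function theorem therefore extends $\zeta$ boundedly to a disc of constant radius about each $\lambda\in[0,1]$. Overlapping extensions agree on a real interval. They define a bounded holomorphic function on a fixed convex neighborhood $\Omega$ of $[0,1]$, symmetric about the real axis.

Let $\psi$ be the conformal map from the unit disc onto $\Omega$ with $\psi(0)=0$ and $\psi'(0)>0$. The Taylor series of $\zeta\circ\psi$ converges geometrically at $\psi^{-1}(1)$. Hence, to any inverse-polynomial accuracy, $\zeta(1)$ is a fixed linear combination of the first $O(n)$ Taylor coefficients of $\zeta$ at zero. The weights have size $2^{O(n)}$.

The coefficient of $\lambda^j$ is a sum over ordered trees with $j$ nodes, each labeled by a position and a coordinate. There are at most $(4Nd)^j$ such trees. Each contributes a product of Taylor coefficients of $\mathcal R$ at $x$. Each factor has size $2^{O(n)}$ and depends on the data at $O(n)$ positions, so a quasi-polynomial table gives it to $n^3$ bits. The window can thus be solved in constant depth and quasi-polynomial size.

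**Joining the windows.** For fixed $\gamma>0$, Beylkin and Monzón (2010) approximate $r^{-\gamma}$ on $[1,N+1]$ to relative error $\varepsilon$ by a positive combination of $(\log(N/\varepsilon))^{O(1)}$ decaying exponentials. So for $\varepsilon=2^{-O(n)}$, the bias $w(r)$ is within $\varepsilon$ of a sum $\sum_jc_je^{-u_jr}$ with $n^{O(1)}$ terms, where $c_j,u_j\ge0$ and $\sum_jc_j\le2$. For $\gamma=0$, one term suffices.

Together with the queries, the quantities
$$\sum_{s<S}e^{-u_j(S-s)}\,\phi_\beta\big(k_s(z_s),v(z_s)\big),\qquad|\beta|\le n,$$
determine the contributions to the window starting at $S$, up to error $N^{O(1)}\varepsilon$. These summaries take $n^{O(1)}$ bits over all windows and heads.

Try all values of the summaries in parallel. For each guess, solve every window and recompute the summaries from the resulting outputs. Accept if they agree with the guess to within $\varepsilon$. With sufficient working accuracy, the rounded true summaries are accepted.

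For an accepted guess, let $\xi_i$ be the largest error in the first $i$ windows. The normalized contributions are Lipschitz in the earlier outputs, so the perturbation bound gives
$$\xi_{i+1}\le C\xi_i+N^{O(1)}\varepsilon$$
as long as the errors stay below a small constant. There are $O(n)$ windows. For small enough inverse-polynomial $\varepsilon$, induction bounds every error by $N^{O(1)}\varepsilon\le N^{-A}$. Output the result of the first accepted guess. ∎

## Appendix C: Proof of Theorem 3

**Block length.** Choose $\ell$ such that
$$\sum_{r=1}^{\ell}w(r)\ge\frac23\sum_{r=1}^{k\ell}w(r).$$
If $w$ is summable, a constant suffices. If $w(r)=1/(1+r)$, take $\ell=2k^2$. The left side is then at least $2\ln k$, and the terms with $\ell<r\le k\ell$ sum to at most $\ln k$.

**The invariant.** Let $s_i$ be the automaton's state after $i$ letters. The embedding consists of a one-hot token block and two empty slots, each indexed by the states. Set $Q=0$. Let $V$ erase the token block and keep the slots, so that every temporary value is zero.

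At a position in block $i$, the *target* output consists of the token, the one-hot vector of $s_i$ in slot $i\bmod2$, and the one-hot vector of $s_{i-1}$ in the other slot. We keep every $z_t$ within a small constant $\xi\le1/10$ of its target. All targets have the same norm, so $\mathrm{RMS}$ multiplies them by the same positive constant.

**Majority vote.** Let $t$ lie in block $i\ge2$. The preceding $\ell$ positions lie in blocks $i-1$ and $i$, so they all hold $s_{i-1}$ in slot $(i-1)\bmod2$. They receive at least two thirds of the attention paid to earlier positions. That attention totals at least $w(1)/(1+w(1))$.

For small $\xi$, coordinate $s_{i-1}$ of this slot of $a_t$ therefore exceeds every other coordinate of the slot by a constant $c>0$, independent of $k$ and $t$.

**The MLP.** Let $\mathcal U$ be the set of vectors with a one-hot token and suitably bounded slots that have such a gap of at least $c$, unless the token marks the first block. This set is compact, and it contains $x_t+a_t$.

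The token and the winning coordinate determine the target, which is thus a continuous function $y(u)$ on $\mathcal U$. Since $\epsilon_0>0$, the map $\mathrm{RMS}$ is injective, and so it is a homeomorphism of $\mathcal U$ onto its image.

One-hidden-layer networks with a continuous nonpolynomial activation are dense in the continuous functions on a compact set (Leshno et al., 1993). We can therefore choose a GELU network with
$$\big\|u+\mathrm{MLP}[\mathrm{RMS}(u)]-y(u)\big\|\le\xi\qquad\text{for all }u\in\mathcal U .$$
With $L=1$ and $u=x_t+a_t$, this is the invariant at position $t$. Induction on $t$ completes the proof. ∎
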